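# Dithered Modulo Quantization for Gaussian Distributed Source Coding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two jointly Gaussian memoryless sources are compressed separately under mean-square error distortion. Şener et al. showed that Wyner-Ziv coding with dithered modulo quantizers and truncated Gaussian shaping approaches the corner points of the Berger-Tung region as the modulo intervals widen and the quantizer spacings shrink. A shorter, self-contained proof is given for the same encoders and decoder. The scheme is written as a reweighted Gaussian test channel, and one application of dominated convergence removes the weights and both modulo operators. No modulo shift needs to be estimated, and the intervals and spacings may vary at any relative speeds.

## I. Introduction

Wyner-Ziv (WZ) coding [1] can be built from nested lattices, a modulo operator, and a dither [2]. If the quantizer output is chosen with probabilistic shaping, then scalar lattices suffice in the limit of wide intervals and fine spacings. This was shown for Gaussian dirty paper coding in [3], [4] and for Gaussian WZ coding in [5]. The resulting quantizers use amplitude shift keying (ASK) alphabets and fit well with multilevel polar codes [5], [6].

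### A. Distributed Source Coding

In distributed source (DS) coding, correlated sources are encoded separately and reconstructed together. The standard achievable region is due to Berger and Tung [7], [8], and it cannot be improved for two Gaussian sources and mean-square error (MSE) distortion [9]. Its corner points are reached by successive WZ coding [10].

Şener, Kramer, Shamai, Böhnke, and Xu [6] showed that the quantizers of [5] approach these corner points. Their proof bounds the second moments of the decoder's signals stage by stage. The bounds contain correlations between the signals and the integer modulo shifts, which must be shown to vanish. For one Gaussian source, this takes the tail integration in [5, eqs. (45)–(49)]. For two sources, the residual at the second decoding stage is no longer Gaussian. The proof ends by finding the limit of a linear estimator entry by entry and evaluating the remaining distortion.

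### B. Contributions and Organization

We prove the theorem of [6] by comparing the whole scheme with the Gaussian test channel at once.

- One limit, (16) below, gives both distortions and all second moments needed for the rates. It replaces the moment bounds, the shift correlations, the tail integrals, and the estimator calculation.
- The limit holds whenever the intervals grow and the spacings vanish, in any order. The source variances must be positive, and the correlation is arbitrary.

Achievability uses only dominated convergence and the maximum-entropy property of Gaussian densities. No lemma of [3]–[6] is assumed.

Several ingredients are known, and we rederive them. The noise density (13) and the entropy expressions for the rates are from [5, Sec. III], which builds on [3]. A sharper form of (14) is in [4]. The paper [5] also observes that the noise becomes Gaussian, but uses this only for the rate. Lattice Gaussian samplers are compared with Gaussian references in total variation in [11], [12]. Our contribution is to carry the comparison through both modulo operators, which makes a separate distortion analysis unnecessary.

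Sec. II describes the quantizer and Sec. III the Gaussian test channel. Sec. IV states the theorem and proves it in Secs. IV-A to IV-C. The passage to block codes, which [6] takes from standard theory, is included in Sec. IV-D using the method of [13]. Sec. V concludes.

## II. Preliminaries

### A. Notation

Vectors are bold, and logarithms have base 2. We write $\sigma_x^2$ and $\sigma_{x|y}^2$ for the variance of $X$ and its MSE given $Y$. The symbols $H$, $h$, and $I$ denote entropy, differential entropy, and mutual information. The point of $x+A\mathbb Z$ in $[-A/2,A/2)$ is $x \bmod A$. We use two properties:

$$
|x \bmod A|\le |x|, \qquad x \bmod A=x \ \text{ if } |x|<A/2. \tag{1}
$$

### B. WZ Coding with a Modulo Operator and Dithering

The quantizer of [5], [6] has an interval $\mathcal A=[-A/2,A/2)$, a spacing $\kappa=A/M$, and the $M$-ASK alphabet $\mathcal U=\{-A/2+(k+1/2)\kappa\}_{k=0}^{M-1}$. It also has an inflation factor $\alpha$ and a shaping variance $\sigma_d^2$.

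Let $X$ be the source and $Y$ the decoder's side information. Both terminals know a dither $D$ that is uniform on $\mathcal A$ and independent of $(X,Y)$. They form

$$
X'=(\alpha X+D)\bmod A,\qquad Y'=(\alpha Y+D)\bmod A. \tag{2}
$$

Let $g$ be the $\mathcal N(0,\sigma_d^2)$ density. The symbol $U\in\mathcal U$ is drawn from $X'$ alone with

$$
P(u|x')=\frac{g\big((u-x')\bmod A\big)}{\sum_{v\in\mathcal U}g\big((v-x')\bmod A\big)}. \tag{3}
$$

This is truncated Gaussian shaping, since the normalizing constant of the truncated density cancels. The noise at the encoder and at the decoder is

$$
\begin{aligned}
\tilde Z&=(U-X')\bmod A,\\
Z'&=(U-Y')\bmod A=\big(\alpha(X-Y)+\tilde Z\big)\bmod A,
\end{aligned} \tag{4}
$$

and the WZ rate is

$$
r=I(U;X')-I(U;Y'). \tag{5}
$$

## III. Review of DS Coding

### A. Scalar Quadratic Gaussian Problem

The source emits independent and identically distributed (i.i.d.) copies of a zero-mean Gaussian vector $\boldsymbol X=(X_1,X_2)^T$ with $\sigma_{x_1},\sigma_{x_2}>0$ and correlation coefficient $\rho$. Encoder $l$, $l=1,2$, maps $n$ samples of $X_l$ to at most $nR_l$ bits. The decoder sees both messages and incurs the distortions $\Delta_l=\frac1n\sum_{i=1}^n(X_{l,i}-\hat X_{l,i})^2$. A tuple $(R_1,R_2,\mathcal D_1,\mathcal D_2)$ is *achievable* if, for every $\epsilon>0$, some code has rates at most $R_l+\epsilon$ and $\mathrm E[\Delta_l]\le\mathcal D_l+\epsilon$.

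Fix $0<N_1,N_2<\infty$. The Gaussian test channel is $V_l=X_l+\check Z_l$, where $\check Z_l\sim\mathcal N(0,N_l)$ and $\boldsymbol X,\check Z_1,\check Z_2$ are independent. The Berger-Tung region is the closure of the union over $(N_1,N_2)$ of the tuples with

$$
\begin{gathered}
R_1\ge I(X_1;V_1|V_2),\quad R_2\ge I(X_2;V_2|V_1),\quad R_1+R_2\ge I(\boldsymbol X;\boldsymbol V),\\
\mathcal D_l\ge \mathcal D_l^*:=\mathrm E\big[(X_l-\mathrm E[X_l|\boldsymbol V])^2\big],\quad l=1,2.
\end{gathered} \tag{6}
$$

### B. Successive Decoding

Put $s_1=\sigma_{x_1|v_2}^2$ and $s_2=\sigma_{x_2}^2$. Both are positive because $N_2>0$. Decoding source 2 first leads to the corner point $R_1^*=I(X_1;V_1|V_2)$, $R_2^*=I(X_2;V_2)$, that is,

$$
R_l^*=\frac12\log\frac{s_l+N_l}{N_l}. \tag{7}
$$

The parameters chosen in [6] are

$$
\alpha_l^2=\frac{s_l}{s_l+N_l},\qquad \sigma_{d_l}^2=\alpha_l^2N_l,\qquad \gamma=\frac{\rho\,\sigma_{x_1}}{\sigma_{v_2}}, \tag{8}
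$$

with $0<\alpha_l<1$. Thus $R_l^*=\frac12\log(s_l/\sigma_{d_l}^2)$ and $\mathrm E[X_1|V_2]=\gamma\alpha_2V_2$.

Let $G_l=\alpha_l\check Z_l\sim\mathcal N(0,\sigma_{d_l}^2)$. The scaled innovations of $\boldsymbol V$ are

$$
\begin{aligned}
Z_2^*&=\alpha_2V_2=\alpha_2X_2+G_2,\\
Z_1^*&=\alpha_1\big(V_1-\mathrm E[X_1|V_2]\big)=\alpha_1(X_1-\gamma Z_2^*)+G_1.
\end{aligned} \tag{9}
$$

They are independent, and $Z_l^*$ has variance $\alpha_l^2(s_l+N_l)=s_l$. Since $\boldsymbol Z^*$ is an invertible linear function of $\boldsymbol V$, we have

$$
\mathrm E[\boldsymbol X|\boldsymbol V]=K\boldsymbol Z^*,\qquad K_{jl}=\mathrm E[X_jZ_l^*]/s_l. \tag{10}
$$

This $K$ is the decoder matrix of [6, Sec. IV-C]. We never need to evaluate its entries.

## IV. DS Coding with a Modulo Operator

The scheme of [6] uses two quantizers from Sec. II-B, with parameters $(A_l,M_l,\alpha_l,\sigma_{d_l}^2)$, independent dithers, and independent draws in (3). All quantities of Sec. II-B now carry the index $l$. The decoder computes $Z_2'$ and then $Z_1'$, using the side information and reconstruction

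$$
Y_2=0,\qquad Y_1=\gamma Z_2',\qquad \hat{\boldsymbol X}=K\boldsymbol Z'. \tag{11}
$$

Let $r_l$ be the rate (5) of encoder $l$, and let $\delta_l=\mathrm E[(X_l-\hat X_l)^2]$.

**Theorem.** *Consider the source of Sec. III-A, any $0<N_1,N_2<\infty$, and the parameters (8). Along any sequence with $A_1,A_2\to\infty$ and $\kappa_1,\kappa_2\to0$, we have*

$$
r_l\to R_l^*,\qquad \delta_l\to\mathcal D_l^*,\qquad l=1,2. \tag{12}
$$

Because the sequence is arbitrary, (12) includes the order of limits in [5], where first $M\to\infty$ and then $A\to\infty$. Exchanging the indices gives the other corner point.

### A. Encoders

Consider one encoder and drop its index. Condition on $\boldsymbol X$ and on the other encoder's dither and symbol. The encoder's own dither keeps $X'$ uniform on $\mathcal A$.

For each $u$, the map $x'\mapsto z=(u-x')\bmod A$ is a measure-preserving bijection of $\mathcal A$. As $v$ runs through $\mathcal U$, the value $(v-x')\bmod A$ runs through the $M$ points of $(z+\kappa\mathbb Z)\cap\mathcal A$. By (3), the pair $(U,\tilde Z)$ therefore has the density

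$$
p(u,z)=\frac1M\cdot\frac{g(z)}{S(z)},\qquad S(z):=\kappa\sum_{t\in(z+\kappa\mathbb Z)\cap\mathcal A}g(t), \tag{13}
$$

on $\mathcal U\times\mathcal A$. This depends neither on $u$ nor on the conditioning. Hence $\boldsymbol X,U_1,U_2,\tilde Z_1,\tilde Z_2$ are mutually independent.

The function $S$ is a Riemann sum. Split $\mathcal A$ into $M$ half-open cells of length $\kappa$. Each cell contains one of the points $t$, and $\kappa g(t)$ differs from the integral of $g$ over that cell by at most $\kappa\int_{\rm cell}|g'|$. Summing gives

$$
\Big|S(z)-\int_{\mathcal A}g\Big|\le\kappa\int_{\mathbb R}|g'|=2\kappa\, g(0). \tag{14}
$$

So $\sup_{z\in\mathcal A}|S(z)-1|\to0$. Thus $\tilde Z_l$ has the density $w_lg_l$, where the weight $w_l$ equals $1/S_l$ on $\mathcal A_l$ and $0$ elsewhere. We have $w_l\to1$ pointwise, and eventually $w_l\le2$ everywhere.

### B. Decoder

By (4) and (11), we have $\boldsymbol Z'=F(\boldsymbol X,\tilde{\boldsymbol Z})$, where $F(\boldsymbol x,\boldsymbol z)=(f_1,f_2)^T$ is given by

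$$
f_2=(\alpha_2x_2+z_2)\bmod A_2,\qquad f_1=\big(\alpha_1(x_1-\gamma f_2)+z_1\big)\bmod A_1. \tag{15}
$$

Deleting the two modulo operators turns (15) into (9). Apply (1) first to $f_2$ and then to $f_1$. This shows two facts:

- For every outcome, $F(\boldsymbol X,\boldsymbol G)=\boldsymbol Z^*$ once $A_1$ and $A_2$ are large enough.
- $\|F(\boldsymbol x,\boldsymbol z)\|\le C(\|\boldsymbol x\|+\|\boldsymbol z\|)$, where $C$ depends only on $\gamma$.

Let $\varphi:\mathbb R^6\to\mathbb R$ be continuous, with $|\varphi(\boldsymbol y)|$ at most a constant times $1+\|\boldsymbol y\|^2$. Then

$$
\begin{aligned}
\mathrm E\big[\varphi(\boldsymbol X,\tilde{\boldsymbol Z},\boldsymbol Z')\big]
&\overset{(a)}{=}\mathrm E\big[w_1(G_1)\,w_2(G_2)\,\varphi\big(\boldsymbol X,\boldsymbol G,F(\boldsymbol X,\boldsymbol G)\big)\big]\\
&\overset{(b)}{\to}\mathrm E\big[\varphi(\boldsymbol X,\boldsymbol G,\boldsymbol Z^*)\big].
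\end{aligned} \tag{16}
$$

Step $(a)$ uses the independence and the densities from Sec. IV-A. Step $(b)$ is dominated convergence: the integrand converges pointwise, and it is eventually bounded by a fixed multiple of $1+\|\boldsymbol X\|^2+\|\boldsymbol G\|^2$.

### C. Distortions and Rates

The squared error is a quadratic function of $(\boldsymbol X,\boldsymbol Z')$. Hence (16) and (10) give

$$
\delta_l=\mathrm E\big[(X_l-(K\boldsymbol Z')_l)^2\big]\to\mathrm E\big[(X_l-(K\boldsymbol Z^*)_l)^2\big]=\mathcal D_l^*. \tag{17}
$$

For the rates, $D_l$ is independent of $(X_l,Y_l)$, so $X_l'$ and $Y_l'$ are both uniform on $\mathcal A_l$. Therefore

$$
r_l=h(Y_l'|U_l)-h(X_l'|U_l)\overset{(a)}{=}h(Z_l')-h(\tilde Z_l). \tag{18}
$$

Step $(a)$ uses the bijections in (4) and the independence of $U_l$ and $(\boldsymbol X,\tilde{\boldsymbol Z})$, which determines $\boldsymbol Z'$. The maximum-entropy bound, the density (13), and the limit (16) now give

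$$
\begin{aligned}
h(Z_l')&\le\tfrac12\log\big(2\pi e\,\mathrm E[(Z_l')^2]\big)\to\tfrac12\log(2\pi e\,s_l),\\
h(\tilde Z_l)&=\mathrm E[-\log g_l(\tilde Z_l)]+\mathrm E[\log S_l(\tilde Z_l)]\to\tfrac12\log(2\pi e\,\sigma_{d_l}^2),
\end{aligned} \tag{19}
$$

because $-\log g_l$ is quadratic and $S_l\to1$ uniformly. Thus $\limsup r_l\le\frac12\log(s_l/\sigma_{d_l}^2)=R_l^*$. Together with (17), this is all that achievability requires.

For the reverse inequality, $\tilde Z_l$ is independent of $X_l-Y_l$, so (4) and (18) give $r_l=I(X_l-Y_l;Z_l')$. By (16), this pair converges in distribution to the corresponding pair in (9), whose mutual information is $h(Z_l^*)-h(G_l)=R_l^*$. Mutual information is lower semicontinuous under weak convergence of the joint distribution [14]. Hence $\liminf r_l\ge R_l^*$, and (12) is proved. ∎

### D. Block Codes and Time-Sharing

For completeness, we verify that $(r_1,r_2,\delta_1,\delta_2)$ is achievable for fixed $A_l,M_l$. We use the WZ code of Li and Anantharam [13, Sec. V] and the finite form of their Poisson matching lemma.

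Let $T_j$ be i.i.d. unit-mean exponential variables indexed by a finite set. For a distribution $p$ on this set, let $J_p$ be the index minimizing $T_j/p_j$. For distributions $p,q$ with $p_j,q_j>0$, integrating over $T_j$ gives

$$
\Pr[J_p=J_q=j]=\Big(\sum_i\max\Big\{\frac{p_i}{p_j},\frac{q_i}{q_j}\Big\}\Big)^{-1}\ge\frac{p_jq_j}{p_j+q_j}.
$$

The equality with $q=p$ shows that $J_p$ has distribution $p$. The inequality then gives

$$
\Pr[J_q\ne j\mid J_p=j]\le p_j/q_j. \tag{20}
$$

Fix $R_l>r_l$ and let $L_l=\lfloor2^{nR_l}\rfloor$. Encoder $l$ shares with the decoder an independent family of exponential variables, indexed by $(u^n,m)\in\mathcal U_l^n\times\{1,\dots,L_l\}$. It computes $(U_l^n,W_l)=J_p$ and sends $W_l$. The decoder estimates $U_l^n$ from $J_q$, first for $l=2$ and then for $l=1$. The two distributions are

$$
p(u^n,m)=\frac1{L_l}\prod_{i=1}^nP(u_i|X'_{l,i}),\qquad
q(u^n,m)=\mathbb 1\{m=W_l\}\prod_{i=1}^nP(u_i|Y'_{l,i}),
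$$

where $P(u|y')$ is the single-letter posterior of $U_l$ given $Y_l'$. The sources, dithers, and selected symbols are then exactly i.i.d. with the distribution analyzed above.

Giving each stage its correct side information does not change the event that some stage fails. The correct strings $X_l'^{\,n},Y_l'^{\,n}$ are independent of encoder $l$'s exponential variables. Condition on these strings and on $J_p$, which fixes $q$. By (20), stage $l$ fails with probability at most

$$
\mathrm E\left[\min\left\{1,\ \frac1{L_l}\prod_{i=1}^n\frac{P(U_{l,i}|X'_{l,i})}{P(U_{l,i}|Y'_{l,i})}\right\}\right].
$$

The logarithm of each factor in the product has mean $H(U_l|Y_l')-H(U_l|X_l')=r_l<R_l$. So the bound vanishes as $n\to\infty$ by the law of large numbers.

It follows that $\Delta_l\to\delta_l$ in probability. The reconstructions are bounded even after a failure, so $\mathrm E[\Delta_l^2]$ is bounded in $n$. Hence $\mathrm E[|\Delta_1-\delta_1|+|\Delta_2-\delta_2|]\to0$. Some realization of the dithers and exponential variables does at least as well as this average, which gives deterministic codes.

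By the theorem, both corner points are therefore achievable for every $(N_1,N_2)$. They have the same distortions and the same sum rate $I(\boldsymbol X;\boldsymbol V)$, and every rate pair in (6) dominates a point on the segment joining them. Time-sharing thus achieves the entire Berger-Tung region of Sec. III-A.

## V. Conclusions

For two Gaussian sources and MSE distortion, the dithered modulo scheme differs from the Gaussian test channel in two ways: its noise densities carry bounded weights that tend to one, and its decoder has modulo operators that never increase magnitudes and are eventually inactive. Dominated convergence removes both differences in one step and yields the Berger-Tung corner points. As in [6], the result concerns the quantizer combined with long, unstructured WZ codes. We do not address whether multilevel polar codes attain the same rates.
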